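# A Short Proof of the Fragility of Optimized Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms are commonly judged by whether their expected regret attains the Lai–Robbins lower bound. Fan and Glynn showed that every algorithm attaining it has a heavy regret tail, which for many exponential families is that of a truncated Cauchy distribution. Their proof first establishes a law of large numbers for the number of plays of each sub-optimal arm, and it uses three changes of measure in all. In this paper, we prove their theorem in full with one change of measure and no limit theorem. The only inequalities needed are Markov's inequality and $e^u\ge 1+u$. The argument treats all arms and all thresholds at once. It also gives a finite-horizon bound for general reward distributions.

## 1. Introduction

In a multi-armed bandit problem, a decision-maker repeatedly chooses one of $K$ arms with unknown reward distributions. The regret $R(T)$ measures what is lost over $T$ rounds by playing inferior arms. Lai and Robbins (1985) found the smallest constant $C$ for which a consistent algorithm can have $\mathbb E[R(T)]\sim C\log T$. An algorithm that attains this constant in every environment of a model is called *optimized*. KL-UCB is a standard example (Cappé et al. 2013).

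Fan and Glynn (2025, Theorem 1) showed that this optimality has a price. The probability that an optimized algorithm plays a given inferior arm more than $x$ times is bounded below by an explicit negative power of $x$. For Gaussian rewards, among others, the second-best arm has tail $x^{-1+o(1)}$, the heaviest that logarithmic expected regret permits.

Their proof compares the true environment with an alternative in which the inferior arm is best. It has five steps.

1. A change of measure shows, by contradiction, that the number of plays of each sub-optimal arm tends to infinity in probability (their Lemma 6).
2. A second change of measure, also by contradiction, gives the Lai–Robbins lower bound in probability (their Theorem 4).
3. For optimized algorithms, this is upgraded to a weak law of large numbers for the play counts (their Lemma 2).
4. A third change of measure is restricted to the event that the counts, and the log-likelihood ratios averaged over a random number of samples, are near their limits (their Appendix A).
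5. Comparing different horizons makes the estimate uniform in $x$ (their Lemma 5).

We show that steps 1–3, and the restriction to typical events in step 4, can be removed. Their purpose is to control the log-likelihood ratio with high probability, but only its *mean* is needed. That mean is a linear combination of expected play counts, which the definition of an optimized algorithm already supplies. The resulting proof takes less than a page and invokes no earlier result about bandits, not even the Lai–Robbins bound.

Section 1.1 reviews related work, and Section 2 fixes the model. We state the theorem in Section 3.1 and explain the idea for two arms in Section 3.2. Section 4 extends the argument to general models. The complete proof of the theorem is in Appendix A, and the proofs for Section 4 are in Appendix B.

### 1.1. Related Work

Theorem 1 below is due to Fan and Glynn (2025), and so are three ingredients that we keep: the alternative environment, the passage to a horizon proportional to $x$, and the upper bound by Markov's inequality. Earlier studies of regret tails include Audibert et al. (2009) and Salomon and Audibert (2011). An exercise in Chapter 16 of Lattimore and Szepesvári (2020) gives a related lower bound on the variance of regret.

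The only other proof of the full lower bound that we know of is by Panda and Agrawal (2026, Theorem 4.1). It covers general models, and its authors describe it as closely following Fan and Glynn. Simchi-Levi et al. (2022, 2023) prove tail lower bounds for two Gaussian arms, by way of a lemma on the accuracy of the inferior arm's sample mean. Gupta et al. (2026, Proposition 6.2) use a change of measure to obtain a sharp tail exponent from a budget on expected plays, again for two Gaussian arms. We have compared only with the statement of that result, and we claim no priority in its setting.

Replacing a law of large numbers by an expected log-likelihood ratio is an established way to simplify bandit lower bounds. Kaufmann et al. (2016) use it for best-arm identification, and Garivier et al. (2019) use it for expected regret. The latter paper combines the chain rule for relative entropy with the data-processing inequality, and it is the closest to ours in method. Our use of $e^u\ge1+u$ in place of data processing is also classical. It is the linearized form of the variational inequality of Donsker and Varadhan (1983), as used for example by Nguyen et al. (2010). Our contribution is the observation that this first-moment argument proves the whole Fan–Glynn theorem, with its exact exponents and its uniformity.

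## 2. Model and Preliminaries

### 2.1. The Bandit Framework

An environment is a tuple $\nu=(Q_1,\dots,Q_K)$ of distributions on $\mathbb R$ with finite means $\mu(Q_j)$. An algorithm is a sequence of probability kernels $\pi=(\pi_t)_{t\ge1}$, which does not depend on the horizon. In round $t$, it draws an arm $A(t)$ from $\pi_t$ given the past, and then observes a reward $Y(t)$ drawn from $Q_{A(t)}$. The first $n$ rounds therefore have law

$$
\prod_{t=1}^n \pi_t(a_t\mid a_1,y_1,\dots,a_{t-1},y_{t-1})\,Q_{a_t}(dy_t). \tag{1}
$$

We write $\mathbb P_\nu$ and $\mathbb E_\nu$ for probability and expectation, suppressing $\pi$.

Let $N_j(T)=\sum_{t=1}^T\mathbb I(A(t)=j)$, let $\mu_*(\nu)=\max_j\mu(Q_j)$, and let $\Delta_j=\mu_*(\nu)-\mu(Q_j)$. Arm $j$ is *sub-optimal* if $\Delta_j>0$. The regret is $R(T)=\sum_j\Delta_jN_j(T)$, so a tail lower bound for any sub-optimal count gives one for $R(T)$.

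### 2.2. Optimized Algorithms

Fix a distribution $P$ whose cumulant generating function $\Lambda_P$ is finite near zero. Its exponential family $\mathcal M_P$ consists of the distributions

$$
P^z(dy)=\exp\bigl(\theta_P(z)\,y-\Lambda_P(\theta_P(z))\bigr)\,P(dy),\qquad z\in\mathcal I_P .
$$

Here $\mathcal I_P\subset\mathbb R$ is the interval of attainable means, and $\theta_P(z)$ is chosen so that $P^z$ has mean $z$.

These distributions are mutually absolutely continuous. The function $\log(dP^z/dP^{z'})$ is affine, hence $P^z$-integrable. Its mean under $P^z$ is the Kullback–Leibler divergence $d_P(z,z')$, which is finite, and is positive for $z\neq z'$.

**Definition 1 (Optimized Algorithm).** An algorithm is *$\mathcal M_P$-optimized* if, in every environment $\nu=(P^{\mu_1},\dots,P^{\mu_K})$, every sub-optimal arm $j$ satisfies

$$
\lim_{T\to\infty}\frac{\mathbb E_\nu[N_j(T)]}{\log T}=\frac1{d_P(\mu_j,\mu_*(\nu))}. \tag{2}
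$$

## 3. Characterization of the Regret Tail

### 3.1. Truncated Cauchy Tails

Like Fan and Glynn, we state the theorem for environments with distinct means. We label the arms so that $\mu_1>\dots>\mu_K$, which makes arm $i$ the $i$-th best. Define

$$
c_i(\nu)=\sum_{j=1}^{i-1}\ \inf_{z\in\mathcal I_P:\,z<\mu_i}\frac{d_P(z,\mu_j)}{d_P(z,\mu_i)}, \tag{3}
$$

with $\inf\emptyset=+\infty$. The Cauchy exponent arises under the following condition of theirs.

**Definition 2 (Discrimination Equivalence).** The distribution $P$ is *discrimination equivalent* if, whenever $\mu>\mu'$ lie in $\mathcal I_P$,

$$
\inf_{z\in\mathcal I_P:\,z<\mu'}\frac{d_P(z,\mu)}{d_P(z,\mu')}=1 .
$$

For example, when $P$ is Gaussian the ratio is $(z-\mu)^2/(z-\mu')^2$, which decreases to $1$ as $z\to-\infty$.

**Theorem 1 (Fan and Glynn).** *Let $\pi$ be $\mathcal M_P$-optimized, let $\nu=(P^{\mu_1},\dots,P^{\mu_K})$ with $\mu_1>\dots>\mu_K$, and let $\gamma\in(0,1)$.*

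*(i) For every arm $i$, with $B_\gamma(T)=[\log^{1+\gamma}(T),(1-\gamma)T]$,*

$$
\liminf_{T\to\infty}\ \inf_{x\in B_\gamma(T)}\frac{\log\mathbb P_\nu(N_i(T)>x)}{\log x}\ \ge\ -c_i(\nu). \tag{4}
$$

*(ii) If $P$ is discrimination equivalent, then $c_i(\nu)=i-1$ for every $i$, and*

$$
\lim_{T\to\infty}\frac{\log\mathbb P_\nu(N_2(T)>x)}{\log x}=-1 \tag{5}
$$

*uniformly for $x\in[T^\gamma,(1-\gamma)T]$.*

The proof is in Appendix A. It establishes part (i) in the following form: for every $b>c_i(\nu)$ there is an $x_0>1$, independent of $T$, such that

$$
\mathbb P_\nu(N_i(T)>x)\ \ge\ x^{-b}\qquad\text{whenever } x_0\le x\le(1-\gamma)T. \tag{6}
$$

### 3.2. Key Ideas Behind the Proof

This section is explanatory, and Appendix A does not rely on it.

Take two arms and the event $G=\{N_2(T)>T/2\}$. Form $\widetilde\nu$ by lowering the mean of arm 1 to some $z<\mu_2$, and let $L$ be the log-likelihood ratio of $\widetilde\nu$ to $\nu$ over $T$ rounds. Under $\widetilde\nu$, the expected number of plays of arm 1 is asymptotic to $\log(T)/d_P(z,\mu_2)$. Each such play adds $d_P(z,\mu_1)$ to the mean of $L$. Thus

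$$
\mathbb P_{\widetilde\nu}(G)\to1,\qquad \mathbb E_{\widetilde\nu}[L]\sim c\log T,\qquad\text{where } c=\frac{d_P(z,\mu_1)}{d_P(z,\mu_2)}.
$$

We want to bound $\mathbb P_\nu(G)=\mathbb E_{\widetilde\nu}[\mathbb I(G)e^{-L}]$ from below. Without the indicator, convexity would let us replace $L$ by its mean. The indicator gets in the way because it can vanish, and so cannot be moved into the exponent.

We therefore change measure on the positive variable $T^{\,b\,\mathbb I(G)}$, which equals $T^b$ on $G$ and $1$ elsewhere. Under $\nu$, its mean is at most $1+T^b\,\mathbb P_\nu(G)$. Under $\widetilde\nu$, the same quantity is the mean of $\exp(b\,\mathbb I(G)\log T-L)$, to which $e^u\ge1+u$ applies. This gives

$$
T^b\,\mathbb P_\nu(G)\ \ge\ (b-c+o(1))\log T .
$$

So for every $b>c$, we eventually have $\mathbb P_\nu(G)\ge T^{-b}$.

**Remark 1.** The Bretagnolle–Huber inequality, a common tool for bandit lower bounds, does not give this directly. It yields $\mathbb P_\nu(G)\ge\frac12T^{-c+o(1)}-\mathbb P_{\widetilde\nu}(G^{\mathsf c})$. Since $c>1$, the first term is smaller than the available bound $O(\log(T)/T)$ on the second. In the argument above, $\mathbb P_{\widetilde\nu}(G^{\mathsf c})$ affects only the coefficient of $\log T$, so it need only tend to zero.

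## 4. A Generalization and a Trade-off

The calculation behind Theorem 1 needs neither an exponential family nor a limit. Write $D(Q\,\|\,Q')$ for the Kullback–Leibler divergence between general distributions.

**Proposition 1.** *Let $\pi$ be any algorithm. Let $\nu=(Q_1,\dots,Q_K)$ and $\widetilde\nu=(\widetilde Q_1,\dots,\widetilde Q_K)$ satisfy $D(\widetilde Q_j\,\|\,Q_j)<\infty$ for all $j$. For an arm $i$, an integer $n\ge1$ and $0\le x<n$, put*

$$
H=\sum_{j=1}^K\mathbb E_{\widetilde\nu}[N_j(n)]\,D(\widetilde Q_j\,\|\,Q_j),\qquad q=1-\frac{\mathbb E_{\widetilde\nu}[n-N_i(n)]}{n-x}.
$$

*If $q>0$, then for every $T\ge n$,*

$$
\mathbb P_\nu(N_i(T)>x)\ \ge\ q\,e^{-1-H/q}. \tag{7}
$$

This bound can also be deduced from inequality (6) of Garivier et al. (2019). We prove it directly in Appendix B.

Proposition 1 turns upper bounds on expected plays into lower bounds on tails. Let $\mathcal M$ be any set of distributions with finite means. Following Burnetas and Katehakis (1996), put

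$$
D_{\inf}(Q,y)=\inf\{D(Q\,\|\,Q'):Q'\in\mathcal M,\ \mu(Q')>y\}.
$$

**Corollary 1.** *Let $\rho\ge1$. Suppose that in every $\nu=(Q_1,\dots,Q_K)\in\mathcal M^K$, every sub-optimal arm $j$ satisfies*

$$
\mathbb E_\nu[N_j(T)]=o(T)\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{\mathbb E_\nu[N_j(T)]}{\log T}\le\frac{\rho}{D_{\inf}(Q_j,\mu_*(\nu))}. \tag{8}
$$

*Then (4) and (6) hold in every $\nu\in\mathcal M^K$ with $\mu(Q_1)>\dots>\mu(Q_K)$, with $c_i(\nu)$ replaced by*

$$
\rho\sum_{j=1}^{i-1}\ \inf_{Q\in\mathcal M:\,\mu(Q)<\mu(Q_i)}\frac{D(Q\,\|\,Q_j)}{D_{\inf}(Q,\mu(Q_i))}. \tag{9}
$$

*A ratio with infinite numerator or zero denominator is read as $+\infty$.*

The first condition in (8) follows from the second whenever the denominator there is positive. The case $\rho=1$ is the general-model bound of Fan and Glynn (2025, Proposition 6) and Panda and Agrawal (2026, Theorem 4.1). For $\rho>1$, relaxing the expected-play guarantee by a factor $\rho$ multiplies the exponent in the lower bound by $\rho$. In exponential families, KL-UCB with exploration function $\rho\log t$ has exactly this exponent (Fan and Glynn 2025, Proposition 7).

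## Appendix A. Proof of Theorem 1

**Part (i).** If $c_i(\nu)=\infty$, there is nothing to prove. Otherwise, fix $b>c_i(\nu)$ and choose $z_1,\dots,z_{i-1}\in\mathcal I_P$, all below $\mu_i$, such that

$$
c:=\sum_{j<i}\frac{d_P(z_j,\mu_j)}{d_P(z_j,\mu_i)}<b .
$$

Put $z_j=\mu_j$ for $j\ge i$. Then arm $i$ is the only optimal arm of $\widetilde\nu=(P^{z_1},\dots,P^{z_K})$. For $x>1$, define

$$
n=\Bigl\lceil\frac{x}{1-\gamma}\Bigr\rceil,\qquad G=\{N_i(n)>x\},\qquad L=\sum_{t=1}^n\log\frac{dP^{z_{A(t)}}}{dP^{\mu_{A(t)}}}(Y(t)).
$$

Under $\widetilde\nu$, given $A(t)=j$, the $t$-th term of $L$ has mean $d_P(z_j,\mu_j)$, which is zero for $j\ge i$. As $x\to\infty$ we have $\log n\sim\log x$, so (2) applied to $\widetilde\nu$ gives

$$
\mathbb E_{\widetilde\nu}[L]=\sum_{j<i}d_P(z_j,\mu_j)\,\mathbb E_{\widetilde\nu}[N_j(n)]=(c+o(1))\log x. \tag{10}
$$

Outside $G$, the arms other than $i$ are played at least $n-x\ge\gamma n$ times in total. Markov's inequality and (2) give

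$$
1-\mathbb P_{\widetilde\nu}(G)\ \le\ \frac1{\gamma n}\sum_{j\ne i}\mathbb E_{\widetilde\nu}[N_j(n)]\ \longrightarrow\ 0. \tag{11}
$$

The kernels $\pi_t$ in (1) are the same in both environments. Hence $e^{-L}$ is the density of $\mathbb P_\nu$ with respect to $\mathbb P_{\widetilde\nu}$ on the first $n$ rounds. Using $e^u\ge1+u$, and then (10) and (11),

$$
\begin{aligned}
1+x^b\,\mathbb P_\nu(G)\ &\ge\ \mathbb E_\nu\bigl[x^{\,b\,\mathbb I(G)}\bigr]
\ =\ \mathbb E_{\widetilde\nu}\bigl[e^{\,b\,\mathbb I(G)\log x-L}\bigr]\\
&\ge\ 1+b\,\mathbb P_{\widetilde\nu}(G)\log x-\mathbb E_{\widetilde\nu}[L]\\
&=\ 1+(b-c+o(1))\log x .
\end{aligned} \tag{12}
$$

Since $b>c$, there is an $x_0>1$ such that $\mathbb P_\nu(G)\ge x^{-b}$ for all $x\ge x_0$. Nothing so far involves $T$.

If $x_0\le x\le(1-\gamma)T$, then $n\le T$ because $T$ is an integer. So $G\subset\{N_i(T)>x\}$, which proves (6). For large $T$, this range of $x$ contains $B_\gamma(T)$. Taking logarithms, letting $T\to\infty$, and then letting $b\downarrow c_i(\nu)$ gives (4).

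**Part (ii).** By Definition 2, each infimum in (3) equals $1$, so $c_i(\nu)=i-1$. By (2) and Markov's inequality, there is a constant $C$ such that $\mathbb P_\nu(N_2(T)>x)\le C\log(T)/x$ for large $T$ and all $x>0$. Combine this with (6). For every $b>1$, all large $T$ and all $x\in[T^\gamma,(1-\gamma)T]$,

$$
-b\ \le\ \frac{\log\mathbb P_\nu(N_2(T)>x)}{\log x}\ \le\ -1+\frac{\log(C\log T)}{\gamma\log T}.
$$

Neither bound depends on $x$. Letting $T\to\infty$ and then $b\downarrow1$ proves (5). $\square$

**Remark 2.** The proof is unchanged if (2) is assumed only in environments with distinct means. The ratios in (3) are continuous in $z$, so $z_1,\dots,z_{i-1}$ can be perturbed to remove any ties in $\widetilde\nu$ while keeping $c<b$.

## Appendix B. Proofs for Section 4

*Proof of Proposition 1.* Finite divergence implies that $f_j=d\widetilde Q_j/dQ_j$ exists and that $\log f_j$ is $\widetilde Q_j$-integrable. By (1), the product $W=\prod_{t=1}^nf_{A(t)}(Y(t))$ is the density of $\mathbb P_{\widetilde\nu}$ with respect to $\mathbb P_\nu$ on the first $n$ rounds.

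Put $L=\log W$ and $G=\{N_i(n)>x\}$. Conditioning the $t$-th term of $L$ on $A(t)$ gives $\mathbb E_{\widetilde\nu}[L]=H$. Markov's inequality gives $\mathbb P_{\widetilde\nu}(G)\ge q$. For any $a\ge0$,

$$
1+e^a\,\mathbb P_\nu(G)\ \ge\ \mathbb E_\nu\bigl[e^{a\mathbb I(G)}\,\mathbb I(W>0)\bigr]\ =\ \mathbb E_{\widetilde\nu}\bigl[e^{a\mathbb I(G)-L}\bigr]\ \ge\ 1+aq-H .
$$

Taking $a=1+H/q$ and using $N_i(T)\ge N_i(n)$ gives (7). $\square$

*Proof of Corollary 1.* We may assume that (9) is finite, and we fix $b$ larger than it. For $j<i$, choose $\widetilde Q_j\in\mathcal M$ with $\mu(\widetilde Q_j)<\mu(Q_i)$ such that

$$
c:=\rho\sum_{j<i}\frac{D(\widetilde Q_j\,\|\,Q_j)}{D_{\inf}(\widetilde Q_j,\mu(Q_i))}<b .
$$

Put $\widetilde Q_j=Q_j$ for $j\ge i$, and apply Proposition 1 with $n=\lceil x/(1-\gamma)\rceil$. Arm $i$ is the only optimal arm of $\widetilde\nu$, and $n-x\ge\gamma n$. So as $x\to\infty$, the two conditions in (8) give $q\to1$ and $H\le(c+o(1))\log x$.

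The right side of (7) is therefore at least $x^{-b}$ for all large $x$. Since $x\le(1-\gamma)T$ implies $n\le T$, this proves (6), and (4) follows as in Appendix A. $\square$
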